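# Boosting with Gaps: When You Can Still Use the HP Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phillips and Shi (2021) showed that the boosted Hodrick–Prescott filter recovers a stochastic trend from a complete sample. This paper extends their theorem to samples with an arbitrary set of missing dates, and finds where it breaks down. A finite sample inequality bounds the largest error over observed and missing dates, with a constant that is free of the pattern and the tuning parameters. For a Gaussian random walk of length $n$ with gaps shorter than $g$, we obtain a necessary and sufficient condition for consistency under all such patterns. Boosting can continue indefinitely exactly when $g=o((n/\log n)^{1/2})$. Early stopping extends the range to $g=o((n/\log n)^{3/4})$. Beyond that range, one pattern defeats every deterministic choice of tuning parameters.

> *Practical problems arise, however, if the time series contains structural breaks … or if some data are missing.* Schlicht (2008)

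> *It handles (even many) missing data points with ease.* Eilers, Pesendorfer and Bonifacio (2017), on a Whittaker smoother

## 1 Introduction

Long economic records are often incomplete. Wars interrupt them, early decades may survive only at benchmark dates, and investigators sometimes discard an episode after looking at the data. The filter of Hodrick and Prescott (1997), hereafter HP, has a standard adaptation to this situation. Missing dates are dropped from the measure of fit, while the roughness penalty is kept at all dates (Schlicht, 2008; Yamada, 2022).

For complete samples, Phillips and Shi (2021), hereafter PS, proposed applying the filter $m$ times to its own residual. Their main theorem concerns a series with $n^{-1/2}x_{\lfloor nr\rfloor}\rightsquigarrow B(r)$, a Brownian motion. If the smoothing parameter is $\lambda=\mu n^4$ and $m\to\infty$, the boosted trend has the same limit. PS also allow polynomial drifts and, when $m/n\to0$, breaks. Mei, Phillips and Shi (2024) added higher order integration and roots local to unity. Biswas, Sabzikar and Phillips (2022) added long memory. These results need every observation. They work through a shift-invariant approximation to the filter, which is unavailable once arbitrary dates are removed.

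The present paper drops the requirement of a complete sample. It works with the exact filter, and it lets the missing dates and the tuning parameters depend on the data. When gaps are bounded, the theorem of PS holds under its original hypotheses. When gaps grow, we find the exact range of $m$ in which a random walk is recovered under every pattern.

That range can have an upper end, for the following reason. A cluster of $\delta$ consecutive observations of a random walk has a least squares slope of order $\delta^{-1/2}$. Once boosting fits this slope, the penalty carries it across a surrounding sparse stretch of length $H$. The resulting error is of order $H/\sqrt\delta$, although the series moves only by about $\sqrt H$. The main work is to prove that no pattern does worse.

Two other literatures are relevant. For boosted splines, Bühlmann and Yu (2003) obtain mean squared error rates with smooth regression functions. For a single smoothing spline, Eggermont and LaRiccia (2006) give uniform bounds under a design density bounded above and below, and Anderssen, de Hoog and Wahlbin (1991) study pointwise stability with nonuniform sampling. That interpolating splines can diverge on irregular meshes is classical (Nord, 1967). To our knowledge, neither the inequality nor the thresholds below have appeared before. Borrowed techniques are credited in the Appendix.

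Section 2 gives the algorithm, the limit theory and its implications for stopping. Section 3 treats common patterns, and Section 4 concludes. Proofs are in Appendix A.

## 2 The Boosted HP Filter with Missing Observations

### 2.1 The Boosting Algorithm

The series $x=(x_1,\dots,x_n)^\top$ is observed on a set $\mathcal T\subset\{1,\dots,n\}$ of at least two dates, called the *pattern*. Let $w_t=\mathbf 1\{t\in\mathcal T\}$ and $W=\operatorname{diag}(w_t)$, and let $D^\top$ be the $(n-2)\times n$ second difference matrix. The HP trend minimizes $\sum_tw_t(x_t-f_t)^2+\lambda\|D^\top f\|^2$ for some $\lambda>0$. It equals $S(\lambda)x$, where
$$S(\lambda)=(W+\lambda DD^\top)^{-1}W .$$
Boosting starts at $\hat f^{(0)}=0$ and sets $\hat f^{(j)}=\hat f^{(j-1)}+S(\lambda)(x-\hat f^{(j-1)})$, so that
$$\hat f^{(m)}=B_mx,\qquad B_m=I-(I-S(\lambda))^m .$$
Only observed values enter, and a trend is returned for every date. With $W=I$ this is the filter of PS.

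### 2.2 Asymptotic Theory

Put $\tau=\lambda/m$. The *span* $H$ is the least positive integer such that every run of $H$ consecutive dates in $\{1,\dots,n\}$ contains at least $\tau/H^3$ observations. The requirement is vacuous at $n+1$, so $H$ exists. Define
$$\delta=\max\{1,(\tau/H)^{1/3}\},\qquad \Lambda=\frac H\delta=\min\{H,(H^4/\tau)^{1/3}\}.$$
If $H\le n$, then $\tau\le H^4$ and $\Lambda\ge1$. The oscillation of the series at scale $\delta$ is measured by
$$\Omega_\alpha(x)=\max_{s,t}\frac{|x_t-x_s|}{(1+|t-s|/\delta)^\alpha}.$$
The norm $\|\cdot\|_\infty$ is the maximum over all $n$ dates, observed or not.

**Theorem 1.** *For each $0\le\alpha<1$ there is a constant $C_\alpha$ such that, for all $n$, $x$, $\mathcal T$, $\lambda>0$ and $m\ge1$ with $H\le n/3$,*
$$\|\hat f^{(m)}-x\|_\infty\le C_\alpha\,\Lambda\,\Omega_\alpha(x).$$

The inequality is deterministic, so it covers endogenous missing dates and any stopping rule. When $\Lambda$ is bounded, a functional limit law is all that consistency requires. When $\Lambda$ grows, we use the condition that, for a fixed $K$,
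$$\mathbb E\exp\left\{\frac{(x_t-x_s)^2}{K(t-s)}\right\}\le2\qquad(1\le s<t\le n).\tag{1}$$
It holds if the differences of $x$ form a linear process with absolutely summable coefficients and centered iid sub-Gaussian innovations. It still holds after adding a stationary sub-Gaussian cycle, or a drift with increments $O(n^{-1/2})$ such as the polynomials in PS.

**Theorem 2.** *Let $\mathcal T$, $\lambda$ and $m$ depend on $n$ and on the data in any way, with $H/n\to_p0$.*

*(a) Suppose $a_n^{-1}x_{\lfloor nr\rfloor}\rightsquigarrow X(r)$ in $D[0,1]$, where $X$ has continuous paths. If $\Lambda=O_p(1)$, then $\|\hat f^{(m)}-x\|_\infty=o_p(a_n)$, and hence $a_n^{-1}\hat f^{(m)}_{\lfloor nr\rfloor}\rightsquigarrow X(r)$.*

*(b) Suppose (1) holds, and let $a_n=\sqrt n$. If $\Lambda H\log(e\Lambda)/n\to_p0$, then*
$$\|\hat f^{(m)}-x\|_\infty=O_p\big(\{\Lambda H\log(en/\delta)\}^{1/2}\big)=o_p(a_n).$$

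*(c) In (a) or (b), add to $x$ finitely many level shifts of size $O(a_n)$ at dates $\lfloor nr_i\rfloor$. For each $\epsilon>0$, the error remains $o_p(a_n)$ uniformly over the dates with $\min_i|t/n-r_i|\ge\epsilon$.*

**Remarks**

**(i)** For a complete sample with $\tau\le n^4$, we have $H=\lceil\tau^{1/4}\rceil$ and $\Lambda\le16^{1/3}$. If $\lambda=\mu n^4$, then $H/n\to0$ just says $m\to\infty$. So (a) contains Theorems 1 and 2 of PS. It also covers the integrated, local to unity and fractional limits treated since.

**(ii)** A breaking polynomial is a Lipschitz drift plus level shifts. So (c) extends Theorem 3 of PS away from the breaks, without $m/n\to0$. No claim is made about a break date itself.

We now ask how large the gaps can be. Let $\mathbb T_g$ be the class of patterns in which every run of $g$ consecutive dates contains an observation, so that $g=1$ is a complete sample. Define
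$$V=\begin{cases}g^2,&\tau\le g,\\ (g^7/\tau)^{1/3},&g\le\tau\le g^3,\\ g^{7/12}\tau^{1/4},&\tau\ge g^3,\end{cases}$$
and consider the condition
$$V\log(eg)/n\to0.\tag{2}$$

**Theorem 3.** *Let $g$, $\lambda$ and $m$ be deterministic sequences.*

*(a) Under (1) and (2),*
$$\max_{\mathcal T\in\mathbb T_g}\|\hat f^{(m)}-x\|_\infty=O_p\big(\{V\log(egn/V)\}^{1/2}\big)=o_p(\sqrt n).$$

*(b) Let $x$ be a standard Gaussian random walk. There is a pattern $\mathcal T^*\in\mathbb T_g$, depending only on $n$ and $g$, on which $\|\hat f^{(m)}-x\|_\infty=o_p(\sqrt n)$ holds only if (2) holds.*

*(c) There are absolute constants $c,g_0>0$ such that, in the setting of (b), if (2) holds and $g\ge g_0$, the error is at least $c\{V\log(egn/V)\}^{1/2}$ with probability tending to one.*

The proof also shows that the factor $\Lambda$ in Theorem 1 is attained on $\mathcal T^*$, up to a constant.

### 2.3 Stopping Times

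With the setting $\lambda=\mu n^4$ of PS, condition (2) is equivalent to
$$\frac{m}{g^{7/3}\log^4(eg)}\to\infty\qquad\text{and}\qquad\min\left\{\frac{g^2\log(eg)}{n},\ \frac{m\,g^7\log^3(eg)}{n^7}\right\}\to0 .$$
Write $a\ll b$ for $a/b\to0$. The possibilities are as follows.

| Gap bound $g$ | Values of $m$ that are consistent on all of $\mathbb T_g$ |
|---|---|
| bounded | $m\to\infty$ |
| $1\ll g\ll(n/\log n)^{1/2}$ | $m\gg g^{7/3}\log^4g$ |
| $(n/\log n)^{1/2}\lesssim g\ll(n/\log n)^{3/4}$ | $g^{7/3}\log^4n\ll m\ll(n/g)^7/\log^3n$ |
| $g\gtrsim(n/\log n)^{3/4}$ | none |

The minimum of $V$ is $g^{4/3}$, reached at $\tau=g^3$. Hence stopping at $m\asymp\lambda/g^3$ works whenever any deterministic choice does, and changing $\lambda$ cannot help in the last row.

## 3 Examples

Theorem 3 concerns the worst pattern. For particular patterns, Theorem 2 gives more. Take $\lambda=\mu n^4$ and $m\to\infty$.

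**Mixed frequencies.** If a quarterly series is observed only annually in some periods, then $g$ is fixed. By (A10) below, $\Lambda\le5g$ and $H/n\to0$, so Theorem 2(a) applies.

**Random deletion.** Let dates be kept independently with fixed probability $p>0$. By Chernoff's bound, with probability tending to one, every run longer than $C\log n$ has at least a fraction $p/2$ observed. Then $H\le\lceil\max\{1+C\log n,(2\tau/p)^{1/4}\}\rceil$. Thus $\Lambda$ is bounded if $\tau\ge\log^4n$, and $\Lambda\le H=O(\log n)$ otherwise. Under (1), Theorem 2(b) applies with no further restriction on $m$.

**One long interruption.** If a single block of $g=o(n)$ dates is missing, then $H\le\lceil\max\{2g,(2\tau)^{1/4}\}\rceil$. Theorem 2(a) applies when $m=O((n/g)^4)$.

**Filling the gaps first.** Let $g=o(n)$, and fill the gaps linearly, using constants at the ends. Under the limit law of Theorem 2(a), the filled series is uniformly within $o_p(a_n)$ of $x$. Filtering it as a complete sample is therefore consistent. The failure in Theorem 3(b) comes from the way the HP criterion treats gaps, since the data contain enough information.

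## 4 Conclusion

The consistency of the boosted HP filter survives the loss of most of the sample, even when the missing dates are chosen after seeing the data. Long gaps make early stopping necessary, and still longer gaps call for a different treatment of the missing values. The lower bounds here concern deterministic tuning. Whether the stopping rules of PS choose $m$ in the required range is not addressed.

## Appendix A: Proofs

Constants $C,c>0$ depend at most on $\alpha$ unless stated otherwise. Intervals of dates consist of integers. Write $\langle u,v\rangle_W=\sum_sw_su_sv_s$, with seminorm $\|\cdot\|_W$ on real vectors.

Several devices are adapted from other settings.

- Contour representations like that in Lemma 1 are standard in parabolic time stepping (Thomée, 2006).
- Local length scales for irregular sites appear in Hangelbroek (2009).
- Energy decay of splines on arbitrary knots, the idea of Lemma 3, appears in de Boor (1976).
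- Lemma 4 is a discrete relative of energy arguments for Saint-Venant's principle (Knowles, 1983).
- Lemma 6 follows the classical diagonal dominance argument for cubic splines (Sharma and Meir, 1966; Lyche, 1976).

### A.1 From one pass to $m$ passes

A linear sequence vanishing at two dates is zero, so $W+DD^\top$ is positive definite. Hence there is a basis in which the quadratic forms $W$ and $DD^\top$ are diagonal, with entries $p_i,q_i\ge0$. Put $b_i=p_i/(\tau q_i)\in[0,\infty]$. For complex $\zeta\notin(-\infty,0]$, the operator $I-S(\zeta\tau)$ is diagonal in this basis with entries $\zeta/(\zeta+b_i)$. The entries of $I-B_m$ are $(1+b_i/m)^{-m}$.

Since $b/(1+b)\le1-(1+b/m)^{-m}\le\min(1,b)$, real vectors $v$ and $y\ne0$ satisfy
$$\|D^\top B_mv\|\le\min\{\|D^\top v\|,\ \tau^{-1/2}\|v\|_W\},\qquad\langle B_mv,v\rangle_W\ge\frac{\langle v,y\rangle_W^2}{\|y\|_W^2+\tau\|D^\top y\|^2}.\tag{A1}$$
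The second inequality uses Cauchy–Schwarz in this basis.

**Lemma 1.** *Let $\pi/2<\theta<\pi$ and $k\ge0$, and let $\varphi$ be a linear functional. Suppose $|\varphi(x-S(\zeta\tau)x)|\le K|\zeta|^k$ whenever $|\zeta|\ge1/2$ and $|\arg\zeta|\le\theta$. Then $|\varphi(x-B_mx)|\le C_{\theta,k}K$.*

*Proof.* Let $\Gamma$ be the positively oriented boundary of $\{1/2\le|\zeta|\le3m,\ |\arg\zeta|\le\theta\}$. The function $(1-\zeta/m)^{-m}/(\zeta+b)$ has a pole at $m$, inside $\Gamma$, and one at $-b$, outside. Its residues sum to zero. Therefore
$$I-B_m=-\frac1{2\pi i}\oint_\Gamma(1-\zeta/m)^{-m}\,(I-S(\zeta\tau))\,\frac{d\zeta}\zeta .$$
We have $|1-\zeta/m|\ge1+|\cos\theta||\zeta|/m$ on the rays and $|1-\zeta/m|\ge2$ on the outer arc. On the inner arc, $|1-\zeta/m|^{-m}\le2$. So $|1-\zeta/m|^{-m}\le Ce^{-c_\theta|\zeta|}$ on $\Gamma$, uniformly in $m$. ∎

### A.2 Energy estimates

Fix $\sigma>0$. We work with complex sequences on $\mathbb Z$, with $w_s=0$ off $\mathcal T$. Write $U'_s=U_{s+1}-U_s$ and $U''_s=U'_s-U'_{s-1}$. Then
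$$(\chi U)''_s=\chi_sU''_s+\chi'_sU'_s+\chi'_{s-1}U'_{s-1}+\chi''_sU_s.\tag{A2}$$
Define
$$e_s(U)=w_s|U_s|^2+\sigma|U''_s|^2,\qquad E_I(U)=\sum_{s\in I}e_s(U),\qquad E=E_{\mathbb Z}.$$
Let $z=\sigma e^\xi$ with $|\xi|\le3$. For $U''$ finitely supported and any sequence $v$, put
$$\mathcal A_z(U,v)=\sum_sw_sU_sv_s+z\sum_sU''_sv''_s .$$
Because $3<\pi$, we have $|p+e^\xi q|\ge c(p+q)$ for $p,q\ge0$. In particular $|\mathcal A_z(U,\bar U)|\ge cE(U)$.

A linear functional $\varphi$ of finitely many coordinates therefore has a unique *response* $G$, with $G''$ finitely supported and $\mathcal A_z(G,v)=\varphi(v)$ for all $v$. To construct it, solve the system on an interval containing $\mathcal T$ and those coordinates, and extend linearly. The response is holomorphic in $z$. The linear extension of $S(z)x$ is the response to $v\mapsto\langle x,v\rangle_W$.

Let $J(I)=\min_{u\in\mathbb R}\sum_{s\in I}w_s(s-u)^2$, which increases with $I$. Call a window $Q=[r-\ell,r+\ell]$ *rich* if $\ell J(Q)\ge\sigma$. Let $\ell(r)$ be the least radius of a rich window centered at $r$, and call that window $Q(r)$. Monotonicity of $J$ gives $|\ell(r)-\ell(s)|\le|r-s|$. Since $J(Q)\le2\ell^3$, we also have $\sigma\le2\ell(r)^4$.

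**Lemma 2.** *If $Q$ is rich with radius $\ell$, then for $s\in Q$,*
$$|U_s|+\ell|U'_{s-1}|+\ell|U'_s|\le C\{\ell^3E_Q(U)/\sigma\}^{1/2}.$$
*If also $|\chi_s|+\ell|\chi'_{s-1}|+\ell|\chi'_s|+\ell^2|\chi''_s|\le K$ on $Q$, then $E_Q(\chi U)\le CK^2E_Q(U)$.*

*Proof.* The least squares slope of $U$ on $\mathcal T\cap Q$ has squared modulus at most $E_Q/J(Q)\le\ell E_Q/\sigma$. It is a weighted average of slopes between pairs of dates, so it is a convex combination of increments of $U$ in $Q$. Any two increments touching $Q$ differ by at most $\sum_Q|U''_s|\le(3\ell E_Q/\sigma)^{1/2}$. This bounds the increments.

The window holds at least $J(Q)/\ell^2\ge\sigma/\ell^3$ observations, so $|U_s|^2\le\ell^3E_Q/\sigma$ at one of them. With the bound on increments, this bounds all values. The last claim follows from (A2). ∎

**Lemma 3.** *There is an absolute $\vartheta<1$ with the following property. Let $G$ be the response to $\varphi$, with $|\xi|\le3$. If $\nu$ disjoint rich windows lie between a set $I$ and the dates entering $\varphi$, then $E_I(G)\le\vartheta^\nu E(G)$.*

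*Proof.* Fix a nondecreasing $C^2$ function $\eta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let the rich window $Q=[r-\ell,r+\ell]$ lie to the right of the dates entering $\varphi$. Put $Q^+=(r+\ell,\infty)$ and $\chi_s=\eta((s-r+\ell)/(2\ell))$.

Then $\mathcal A_z(G,\chi\bar G)=0$. The terms to the left of $Q$ vanish. Those in $Q^+$ sum to at least $cE_{Q^+}(G)$ in modulus, and those in $Q$ to at most $CE_Q(G)$ by Lemma 2. Hence $E_{Q^+}\le CE_Q$, that is, $E_{Q^+}\le\vartheta E_{Q\cup Q^+}$. Now iterate. The left side is symmetric. ∎

Define the weighted energy $E^*_r(U)=\sum_s(\ell(r)+|s-r|)\,e_s(U)$.

**Lemma 4.** *Let $|\xi|\le\rho<\pi/2$. Let $U$ be the response to a functional $\psi$ with $|\psi(v)|^2\le E_{Q(r)}(v)$ for all $v$. Then $E_r^*(U)\le C_\rho\,\ell(r)$.*

*Proof.* Write $\ell=\ell(r)$ and $Q=Q(r)$. Testing with $\bar U$ gives $E(U)\le C$. Set
$$\chi_s=\begin{cases}\ell+(s-r)^2/(2\ell),&s\in Q,\\ \ell/2+|s-r|,&s\notin Q.\end{cases}$$
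Then $\chi_s\ge(\ell+|s-r|)/2$, $|\chi'|\le1$, and $0\le\chi''\le\ell^{-1}\mathbf 1_Q$. By (A2),
$$\operatorname{Re}\{U''_s(\chi\bar U)''_s\}=\chi_s|U''_s|^2+\big(\chi'_s|U'_s|^2-\chi'_{s-1}|U'_{s-1}|^2\big)+\chi''_s\operatorname{Re}\big(U''_s\bar U_s-U'_s\bar U'_{s-1}\big).$$
The middle terms telescope to $|U'_{+\infty}|^2+|U'_{-\infty}|^2\ge0$. By Lemma 2, the last terms sum to at most $C\ell/\sigma$ in modulus, and $|\psi(\chi\bar U)|\le C\ell$. Multiply $\mathcal A_z(U,\chi\bar U)=\psi(\chi\bar U)$ by $e^{-\xi}$ and take real parts. This gives
$$\operatorname{Re}(e^{-\xi})\sum_s\chi_sw_s|U_s|^2+\sigma\sum_s\chi_s|U''_s|^2\le C\ell .$$
Finally, $\operatorname{Re}e^{-\xi}\ge e^{-\rho}\cos\rho>0$. ∎

We need three functionals, each with a pair of numbers $(A,L)$.

- **F1.** $\varphi(U)=U_t$ for $1\le t\le n$. Here $L\ge\ell(t)$ is arbitrary and $A=L$.
- **F2.** $\varphi(U)=U_t$ for $t\in\mathcal T$. Here $L=\sigma$ and $A=1+\sigma$.
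- **F3.** $\varphi(U)=(U_{t^+}-U_t)/(t^+-t)$ for consecutive observed dates $t<t^+$. Here $L=\sigma$ and $A=1$.

**Lemma 5.** *In each case $|\varphi(U)|^2\le CA^2(L/\sigma)E(U)$. Moreover, whenever $\ell(r)\le L$,*
$$|\varphi(U)|\le CA\Theta,\qquad\text{where }\ \Theta^2=\sigma^{-1}\log\{eL/\ell(r)\}\,E_r^*(U).$$

*Proof.* The first claim follows from Lemma 2 for F1. For F2 and F3 it follows from $|U_s|^2\le E(U)$ on $\mathcal T$.

For the second claim, Lemma 2 gives $|U'_r|\le C\Theta$ and $|U_r|\le CL\Theta$. Cauchy–Schwarz with weights $\ell(r)+|s-r|$ gives $\sum_{|s-r|\le2L}|U''_s|\le C\Theta$. Thus
$$|U'_s|\le C\Theta,\qquad|U_s|\le CL\Theta\qquad(|s-r|\le2L).\tag{A3}$$
This settles F1 if $|t-r|\le2L$. Otherwise $E_{Q(t)}(U)\le E^*_r(U)/L$, and Lemma 2 applies.

For F2 and F3 we have $L=\sigma\ge\ell(r)\ge1$. An observed date with $|s-r|>L$ satisfies $|U_s|\le\Theta$. Together with (A3), this gives $|U_s|\le CL\Theta$ on all of $\mathcal T$. That settles F2, and also F3 when $t^+-t\ge L$. If $t^+-t<L$, then either both dates are farther than $L$ from $r$, or both are within $2L$. In the first case $|\varphi(U)|\le2\Theta$, and in the second (A3) applies. ∎

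### A.3 The error of one pass

Put $\Omega=\Omega_\alpha(x)$ and $\omega(u)=\Omega(1+u/\delta)^\alpha$. The function $\omega$ is nondecreasing, and $\omega(u)/u^\alpha$ is nonincreasing. Extend $x$ to $\mathbb Z$ by its end values, so that $|x_t-x_s|\le\omega(|t-s|)$ everywhere.

**Proposition.** *There is $\theta\in(\pi/2,3)$, depending only on $\alpha$, such that for $|z|=\sigma$ and $|\arg z|\le\theta$ the error $R=S(z)x-x$ satisfies, in cases F1, F2 and F3 respectively,*
$$|R_t|\le CL\,\omega(d)/d+\omega(8L),\quad\text{where } d=(\sigma/L)^{1/3},\tag{A4}$$
$$|R_t|\le C(1+\sigma)\,\omega(1)+\omega(8\ell(t)),\tag{A5}$$
$$|R_{t^+}-R_t|\le C(t^+-t)\,\omega(1).\tag{A6}$$

*Proof.* **Step 1: a comparison sequence.** Set $r_0=1$, and for $j\ge0$ let
$$\ell_j=\ell(r_j),\qquad h_j=\max\{1,\lfloor\ell_j/2\rfloor\},\qquad r_{j+1}=r_j+h_j .$$
The Lipschitz property of $\ell$ gives $h_j\le\ell(s)\le4h_j$ on $[r_j,r_{j+1}]$. Let $Q_j=Q(r_j)$, and let $Q_j^\circ$ be $Q_j$ without its end points. Put $d_j=(\sigma/\ell_j)^{1/3}$, so that $d_j\le2\ell_j$.

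Minimality of $\ell_j$ gives $J(Q_j^\circ)\le2d_j^3$; when $\ell_j=1$ the left side is zero. Let $t_j$ be an integer nearest to the mean of $\mathcal T\cap Q_j^\circ$, or $t_j=r_j$ if that set is empty. Every integer is at most twice as far from $t_j$ as from the mean, so $\sum_{Q_j^\circ}w_s(s-t_j)^2\le8d_j^3$.

At most $2d_j$ dates satisfy $0<|s-t_j|\le d_j$. At more distant dates, $|x_s-x_{t_j}|\le|s-t_j|\,\omega(d_j)/d_j$. Hence
$$\sum_{s\in Q_j^\circ}w_s|x_s-x_{t_j}|^2\le10\,\frac\sigma{\ell_j}\left(\frac{\omega(d_j)}{d_j}\right)^2.\tag{A7}$$

Define
$$y_s=x_{t_0}+\sum_{j\ge0}(x_{t_{j+1}}-x_{t_j})\,\eta\big((s-r_j)/h_j\big).$$
Then $y_{r_j}=x_{t_j}$. A date strictly between $r_j$ and $r_{j+1}$ lies in $Q_j^\circ\cap Q_{j+1}^\circ$, and there $y_s$ is a convex combination of $x_{t_j}$ and $x_{t_{j+1}}$. Also $|t_{j+1}-t_j|\le9h_j$. So for $s\ge1$,
$$|x_s-y_s|\le\sum_{j:\,s\in Q_j^\circ}|x_s-x_{t_j}|,\qquad|y''_s|\le C\sum_{j:\,s\in Q_j}\frac{\omega(\ell_j)}{\ell_j^2},$$
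and also $|x_s-y_s|\le\omega(8\ell(s))$ and $|y'_s|\le C\omega(1)$.

By the last two bounds, it suffices to prove in each case that
$$|\varphi(S(z)x-y)|\le CA\,\omega(d)/d,\qquad d=(\sigma/L)^{1/3}.$$
Let $G$ be the response to $\varphi$. Then
$$\varphi(S(z)x-y)=\mathcal A_z(G,S(z)x-y)=\langle G,x-y\rangle_W-z\sum_sG''_sy''_s .$$
Apply Cauchy–Schwarz on each $Q_j$, using (A7) and $\omega(\ell_j)/\ell_j\le2\omega(d_j)/d_j$. We obtain
$$|\varphi(S(z)x-y)|\le C\sum_j\left\{\frac\sigma{\ell_j}E_{Q_j}(G)\right\}^{1/2}\frac{\omega(d_j)}{d_j}.\tag{A8}$$

**Step 2: counting windows.** Let $\nu_j$ be the largest number of disjoint rich windows between $Q_j$ and the interval spanned by the dates entering $\varphi$. Put $\nu_j=0$ if $Q_j$ meets that interval.

Fix $k\ge0$ and list in order the $j$ with $2^k\le\ell_j<2^{k+1}$. Their centers are at least $2^k/3$ apart, so windows twelve or more places apart in the list are disjoint. A rich window contains an observation. So if it meets $[t,t^+]$, it contains $t$ or $t^+$. Thus in every case at most 24 listed windows meet the interval. On each side, the $i$th remaining window has $\nu_j\ge\lfloor(i-1)/12\rfloor$. With $\varepsilon=(1-\alpha)/3$, it follows that
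$$\sum_{j:\,2^k\le\ell_j<2^{k+1}}\vartheta^{\varepsilon\nu_j/2}\le C\qquad\text{for every }k.\tag{A9}$$

**Step 3: two bounds on local energy.** Put $u_j=\ell_j/L$. We have $cE(G)\le|\varphi(\bar G)|$, so Lemmas 5 and 3 give
$$E_{Q_j}(G)\le CA^2(L/\sigma)\,\vartheta^{\nu_j}\qquad(|\xi|\le3).$$

Choose $\rho<\pi/2$ so close to $\pi/2$ that $\theta:=\rho^{1-\varepsilon}3^\varepsilon>\pi/2$. Let $|\xi|\le\rho$ and $u_j\le1$. There is a functional $\psi$ with $|\psi(v)|^2\le E_{Q_j}(v)$ for all $v$ and $\psi(G)=E_{Q_j}(G)^{1/2}$. Its response $U$ satisfies $\psi(G)=\mathcal A_z(U,G)=\varphi(U)$. Lemmas 5 and 4 then give
$$E_{Q_j}(G)\le CA^2(L/\sigma)\,u_j\log(e/u_j)\qquad(|\xi|\le\rho).$$

The quantity $E_{Q_j}(G)^{1/2}$ is the Euclidean norm of a holomorphic vector function of $\xi$. By Hadamard's three circles theorem, for $u_j\le1$,
$$E_{Q_j}(G)\le CA^2(L/\sigma)\{u_j\log(e/u_j)\}^{1-\varepsilon}\vartheta^{\varepsilon\nu_j}\qquad(|\xi|\le\theta).$$

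**Step 4: summation.** Since $d_j=d\,u_j^{-1/3}$, the ratio of $\omega(d_j)/d_j$ to $\omega(d)/d$ is at most $u_j^\varepsilon$ if $u_j\le1$, and at most $u_j^{1/3}$ if $u_j>1$. So the $j$th term of (A8) is at most
$$CA\,\frac{\omega(d)}d\,\vartheta^{\varepsilon\nu_j/2}\times\begin{cases}u_j^{\varepsilon/2}\log^{1/2}(e/u_j),&u_j\le1,\\u_j^{-1/6},&u_j>1.\end{cases}$$
Sum within each dyadic class by (A9). The remaining sum over classes is bounded independently of $L$. ∎

**Lemma 6.** *Let $f$ be a real vector in the range of $S(\lambda)$. If its slopes between consecutive observed dates are at most $K$ in modulus, then $|f'_s|\le CK$ for all $s$.*

*Proof.* Extend $f$ linearly and put $M=f''$. Since $DD^\top f$ vanishes off $\mathcal T$, the sequence $M$ is affine between consecutive observed dates. It vanishes at and beyond the two extreme ones.

Put $\beta_t=(f_{t+1}-f_{t-1})/2$. Take consecutive observed dates $t$ and $t+h$, with slope $b$ between them. On $[t-1,t+h+1]$ the sequence $f$ is a cubic, and direct calculation gives
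$$\beta_t-b=-(pM_t+qM_{t+h}),\qquad\beta_{t+h}-b=qM_t+pM_{t+h},$$
where $p=(2h+1/h)/6$ and $q=(h-1/h)/6\in[0,p/2]$. Solving,
$$(p^2-q^2)M_t=-p(\beta_t-b)-q(\beta_{t+h}-b),\qquad(p^2-q^2)M_{t+h}=q(\beta_t-b)+p(\beta_{t+h}-b).$$

Suppose, after a change of sign if needed, that $\beta_t=\max_{\mathcal T}|\beta|>3K$. An interval to the right of $t$ forces $M_t<0$, and one to the left forces $M_t>0$. At an extreme date $M_t=0$. Every case is contradictory, so $|\beta|\le3K$ on $\mathcal T$. It follows that $|M|\le4K/(p-q)\le24K/h$ on $[t,t+h]$, which proves the claim. ∎

### A.4 Proofs of the theorems

**Proof of Theorem 1.** Let $z=\zeta\tau$ with $\kappa=|\zeta|\ge1/2$ and $|\arg\zeta|\le\theta$, and take $\sigma=\kappa\tau$.

Each $t\in[1,n]$ belongs to a run of $3H$ sample dates. The first and last thirds of the run each hold at least $\tau/H^3$ observations, and any real number is at distance at least $H/2$ from one of them. So the run has $J\ge\tau/(4H)$. Hence the window of radius $\lceil8\kappa H\rceil$ about $t$ is rich, and $\ell(t)\le10\kappa H$.

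Suppose $\tau\ge H$. Apply (A4) with $L=10\kappa H$, so that $d=10^{-1/3}\delta$. This gives $|R_t|\le C\kappa\Lambda\Omega$, and Lemma 1 completes the proof.

Suppose $\tau<H$, so that $\delta=1$ and $\Lambda=H$. By (A5) and Lemma 1, $|\hat f^{(m)}_t-x_t|\le CH\Omega$ on $\mathcal T$. By (A6) and Lemma 1, the slopes of $\hat f^{(m)}-x$ between consecutive observed dates are at most $C\Omega$. The increments of $x$ are at most $2\Omega$. So Lemma 6 bounds all increments of $\hat f^{(m)}$ by $C\Omega$. Every date is within $H$ of an observation, and the result follows. ∎

**Proof of Theorem 2.** With probability tending to one, $\delta\le H\le n/3$.

(a) For each $\epsilon>0$,
$$\Omega_{1/2}(x)\le\max_{|t-s|\le\epsilon n}|x_t-x_s|+2\|x\|_\infty\{H/(\epsilon n)\}^{1/2}.$$
Divide by $a_n$, let $n\to\infty$, and then let $\epsilon\to0$. Since $X$ is continuous, $\Omega_{1/2}(x)=o_p(a_n)$. Apply Theorem 1.

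(b) At most $n2^{-i}$ increments have the form $x_{(l+1)2^i}-x_{l2^i}$. Let $u\ge2$. By (1) and a union bound over $i$ and $l$, all of them are at most $\{uK2^i\log(en2^{-i})\}^{1/2}$ in modulus, except with probability at most $4e^{-u}$. Any $x_t-x_s$ is a sum of such increments, with at most two of each length $2^i\le t-s$. Therefore
$$Z_n:=\max_{s<t}\frac{|x_t-x_s|}{\{(t-s)\log(en/(t-s))\}^{1/2}}=O_p(1).$$
Treating $t-s\le\delta$ and $t-s>\delta$ separately gives $\Omega_{1/2}(x)\le Z_n\{\delta\log(en/\delta)\}^{1/2}$. Theorem 1 yields the stated rate, with the same $Z_n$ for all patterns. With $v=\Lambda H/n$, the square of the rate divided by $n$ is $v\log(e\Lambda^2/v)$, which tends to zero in probability.

(c) In both cases $\Lambda\le n/H$ with probability tending to one. By linearity it suffices to treat a unit step $u$ at $\lfloor nr_i\rfloor$. Constants may now depend on $\epsilon$.

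Take $z$, $\sigma$ and $L=10\kappa H$ as in the proof of Theorem 1. Let $G$ be the response to evaluation at $t$. Testing $G$ against $S(z)u$, against $u$ and against a constant gives
$$(S(z)u-u)_t=\sum_sw_sG_s(u_s-u_t)=-z\sum_sG''_su''_s .$$
Let $I$ be the set of dates with $u_s\ne u_t$ or $u''_s\ne0$. At least $\epsilon n/(3L)-2$ disjoint rich windows separate $I$ from $t$. By Cauchy–Schwarz and Lemmas 3 and 5,
$$|(S(z)u-u)_t|^2\le\min(n,2\sigma)E_I(G)\le C\kappa^3H^3\min(n/\tau,1)\,e^{-cn/(\kappa H)}.$$
Now $H^3\min(n/\tau,1)\le\Lambda^3n/H\le(n/H)^4$. Hence $|(S(z)u-u)_t|\le C\kappa^{9/2}H/n$. Lemma 1 gives $|(B_mu-u)_t|\le CH/n\to_p0$. ∎

**Proof of Theorem 3.** Put
$$H_*=\max\{g,(\tau g)^{1/4}\},\qquad\delta_*=\max\{1,(\tau/H_*)^{1/3}\},\qquad\Lambda_*=H_*/\delta_* .$$
Checking the three ranges of $\tau$ gives $V=\Lambda_*H_*$ and $g^{1/3}\le\Lambda_*\le g$. For a pattern in $\mathbb T_g$, a run of length $h\ge g$ holds at least $h/(2g)$ observations. Consequently
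$$H\le\lceil2H_*\rceil\le3H_*,\qquad\Lambda\le5\Lambda_*\le5g.\tag{A10}$$
Under (2), we have $H\le3V=o(n)$ and $\Lambda H\le15V$. Also $en/\delta\le25eg^2n/(\Lambda H)$. Thus $\Lambda H\log(en/\delta)\le CV\log(egn/V)=o(n)$, and the proof of Theorem 2(b) gives part (a).

For (b) and (c) we may assume $g\le n^{4/5}$. Otherwise replace $g$ by $g'=\min\{g,\lfloor n^{4/5}\rfloor\}$. Then $\mathbb T_{g'}\subset\mathbb T_g$. Since $V\ge g^{4/3}$ for every gap bound, condition (2) for $g'$ forces $g'=g$ eventually.

We use the following decomposition of the Gaussian random walk. Let $v^{(1)},\dots,v^{(N)}$ be series starting from zero whose increment vectors are orthogonal, with common norm $\varkappa$. Projecting the innovations on these vectors gives
$$x=\varkappa^{-1}\sum_j\gamma_jv^{(j)}+x^\perp,\qquad\gamma\sim\mathcal N(0,I_N)\text{ independent of }x^\perp.\tag{A11}$$

**(i) The pattern.** Observe all multiples of $g$. If $g\ge g_0$, add clusters as follows. For $k=1,2,4,\dots$ put
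$$h_k=g\lceil kg^{-2/3}\rceil\ge kg^{1/3},\qquad N_k=\lfloor c_0(n/h_k)^{1/2}\rfloor .$$
For a small absolute $c_0$,
$$\sum_k4h_kN_k\le Cc_0\{\sqrt{ng}\,\log(2g)+n\}\le n/4.$$
So for large $n$ we can place in $(n/2,n]$, for all $k$ at once, $N_k$ slots of length $4h_k$, all disjoint and centered at multiples of $g$. In each slot, the dates within $h_k$ of the center form a *cell* of type $k$. The dates within $k$ of the center form its *cluster*, and all of these are observed. This defines $\mathcal T^*$ without reference to $\lambda$ or $m$.

**(ii) A large span prevents consistency.** Suppose $H_*\ge\epsilon n$ along a subsequence. If $H\le n/2$, the run $[1,H]$ holds exactly $\lfloor H/g\rfloor$ observations, which forces $H\ge H_*$. So $H\ge\min(\epsilon,1/2)\,n$.

By minimality of $H$, some run of $H-1$ dates has fewer than $\tau/(H-1)^3$ observations. It contains an interval $[t-q,t+q]$ with $q=\lfloor(H-2)/2\rfloor$. Let $v_s=(1-|s-t|/q)_+$ and $f=B_mv$. By (A1), $\|D^\top f\|\le(2q)^{-3/2}$. Hence
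$$|f_{t+q}-2f_t+f_{t-q}|=\Big|\sum_{|i|<q}(q-|i|)f''_{t+i}\Big|\le\frac12 .$$
The same combination of $v$ equals $-2$. So $|f-v|\ge3/8$ at one of the three dates. Apply (A11) with $N=1$ and $\varkappa^2=2/q$. The error of the filter at that date is normal with variance at least $cH$, and consistency fails.

**(iii) Clusters force an overshoot.** Now suppose $g\ge g_0$ and $H_*/n\to0$. Choose the type $k$ with $\delta_*/2<k\le\delta_*$, and write $h=h_k$ and $N=N_k$. Let $Y$ be the sum of $u^2$ over the multiples $u$ of $g$ with $|u|<h$.

If $\tau\le g^3$, then $h=g=H_*$ and $Y=0$. If $\tau>g^3$, then $\delta_*=H_*g^{-1/3}$ and $Y\le2h^3/g$. In both cases
$$H_*/2\le h\le2H_*,\qquad Y\le C\tau/h,\qquad\tau/h\le Ck^3.$$
Moreover $N\ge c(n/H_*)^{1/2}\to\infty$.

Fix an odd $C^2$ function $F$ with $F(u)=u$ on $[0,1/2]$, $0\le F(u)\le u$ on $[1/2,1]$, and $F=0$ on $[1,\infty)$. Let $t_1,\dots,t_N$ be the centers of the cells of type $k$. Define
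$$v^{(j)}_s=2kF\Big(\frac{s-t_j}{2k}\Big),\qquad y^{(j)}_s=hF\Big(\frac{s-t_j}h\Big).$$
For $\gamma\in\mathbb R^N$ let $v=\sum_j\gamma_jv^{(j)}$, $y=\sum_j\gamma_jy^{(j)}$ and $f=B_mv$.

Both $v^{(j)}$ and $y^{(j)}$ equal $s-t_j$ on the cluster, and the other observed dates of the cell are multiples of $g$. Therefore
$$\langle v,y\rangle_W\ge ck^3\|\gamma\|^2,\qquad\|y\|_W^2\le Ck^3\|\gamma\|^2,$$
$$\|v-y\|_W^2\le Y\|\gamma\|^2,\qquad\|D^\top y\|^2\le C\|\gamma\|^2/h .$$
Apply (A1), writing $f=B_my+B_m(v-y)$ for the second bound below. This gives
$$\langle f,v\rangle_W\ge ck^3\|\gamma\|^2,\qquad\|D^\top f\|^2\le C\|\gamma\|^2/h .$$

Let $\beta_j$ be the largest absolute increment of $f$ in cell $j$. Within the cell, the pattern is symmetric and $v^{(j)}$ is odd about $t_j$. Pairing the dates $t_j\pm u$ gives $\langle f,v\rangle_W\le Ck^3\sum_j|\gamma_j|\beta_j$. Hence $\sum_j\beta_j^2\ge c\|\gamma\|^2$.

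For $2\le q\le h$, compare each increment with the least squares slope of $f$ on $q$ consecutive dates of the cell that contain it, as in Lemma 2. This yields
$$c\|\gamma\|^2\le\sum_j\beta_j^2\le Cq^{-3}\sum_{\text{cells}}f_s^2+C(q/h)\|\gamma\|^2 ,$$
where the sum runs over the dates in cells of type $k$. Take $q=\lfloor c_1h\rfloor$ with $c_1$ small enough to absorb the last term. For large $g_0$ we have $q\ge2$, and so $\sum_{\text{cells}}f_s^2\ge ch^3\|\gamma\|^2$. On the other hand, $\|v\|^2\le Ck^3\|\gamma\|^2\le Ch^3\|\gamma\|^2/g$. Enlarging $g_0$, we conclude that
$$\sum_{\text{cells}}(f_s-v_s)^2\ge ch^3\|\gamma\|^2\qquad\text{for all }\gamma\in\mathbb R^N.\tag{A12}$$

The choice $\gamma=(1,\dots,1)$ gives $\|B_mv-v\|_\infty\ge ch$, while $\Omega_\alpha(v)\le4k$. Since $h/k\ge\Lambda/10$, the factor $\Lambda$ in Theorem 1 is attained.

**(iv) The random walk.** Write $f_s-v_s=u_s^\top\gamma$ with $u_s\in\mathbb R^N$. Take any subspace of $\mathbb R^N$ of dimension at most $N/2$, and sum (A12) over an orthonormal basis of its orthogonal complement. The cells contain $N(2h+1)$ dates, so some $u_s$ lies at distance at least $ch$ from the subspace. We can therefore select $\lceil N/2\rceil$ dates in turn, each with $u_s$ at distance at least $ch$ from the span of the earlier ones.

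Apply (A11), where now $\varkappa^2\le Ck$. Condition on $x^\perp$ and on the errors at the earlier selected dates. The error at the next date is then normal, with standard deviation at least $ch/\sqrt k\ge c_2\sqrt V$. A shift in the mean only lowers the normal probability of an interval centered at zero. Hence
$$\mathbb P\big\{\|\hat f^{(m)}-x\|_\infty\le c_2\sqrt{V\log N}\big\}\le\mathbb P\big\{|\mathcal N(0,1)|\le\sqrt{\log N}\big\}^{N/2}\to0 .$$
So, with probability tending to one,
$$\|\hat f^{(m)}-x\|_\infty\ge c\{V\log(n/H_*)\}^{1/2}.\tag{A13}$$
If $V\le n$, then $n/H_*=\Lambda_*n/V\ge(gn/V)^{1/3}$. Under (2) we have $H_*\le V=o(n)$, so (A13) proves part (c).

Finally, suppose (2) fails, and pass to a subsequence on which $V\log(eg)/n$ is bounded away from zero. By (ii) we may assume $H_*/n\to0$. Since $V\le gH_*$, this forces $g\to\infty$, so (A13) applies. Its right side is at least a constant multiple of $\sqrt n$. This is immediate if $V>n$, and it follows from $n/H_*\ge g^{1/3}$ if $V\le n$. Part (b) follows. ∎
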